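# On finding nearly stationary points from samples of regular or semismooth random functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform law of large numbers for subdifferentials would guarantee that stationary points of a sample average are nearly stationary for the expected function. That law is false without a restriction such as Terán's separability condition. We prove that nearly stationary points can nevertheless be found from an i.i.d. sample, over a compact convex subset of $\mathbf R^d$, whenever the random function has an integrable Lipschitz constant and is Clarke regular or semismooth. No convexity, separability or definability of the function is assumed. The proof builds from the sample finite sets on which the uniform law holds and over which the graph of the subdifferential is asymptotically exhausted. No distribution-free rate is possible. For general Lipschitz functions the task is impossible: there are random functions of one variable, with expectation exactly $|x-\theta|$, such that any estimator almost surely misses $\theta$ at every sample size, for almost every $\theta$.

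**Keywords:** Clarke generalized gradient. Sample average approximation. Semismooth function. Stationary point. Uniform Strong Law of Large Numbers.

## 1 Introduction

Shapiro and Xu [12] and Terán [13] studied uniform laws of large numbers for subdifferentials in order to justify replacing the non-convex non-smooth problem

$$\min_x f(x),\qquad f(x)=EF(x,\xi),$$

by its sample version

$$\min_x f_n(x),\qquad f_n(x)=n^{-1}\sum_{i=1}^nF(x,\xi_i).$$

Assume that $F(\cdot,\xi)$ is Clarke regular and has an integrable Lipschitz constant on a neighbourhood of a compact set $\mathcal X$. It is proven in [12] that, for every $r>0$, almost surely

$$\sup_{x\in\mathcal X}\ \sup_{v\in\partial f_n(x)}\operatorname{dist}\Big(v,\bigcup_{y\in\mathcal X,\ |y-x|\le r}\partial f(y)\Big)\to0.\tag{1}$$

So, close to each stationary point of $f_n$, there is a point $y$ where $f$ has a small subgradient. But (1) does not say where $y$ is, and being close to $y$ is no substitute: the function $|x|$ has slope of size 1 at every point except its minimizer.

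Terán [13, Theorem 5] removed the enlargement $r$ under the assumption that $\xi\mapsto\partial F(\cdot,\xi)$ has essentially separable range. Tian and Royset [14] showed that some such assumption is needed, even for convex functions of two variables. In [15] they proved the uniform law without regularity, under separability or definability conditions.

The question behind these laws remains after the counterexample. *Can one find from the sample, by any method, points at which $f$ itself has a small subgradient?* For convex functions and monotone operators, Areces, Duchi and Sommers [2] answered affirmatively. In [3] they obtained the rate $\sqrt{d/n}$ by regularizing the sample problem and adding a random linear term to it. We address the non-convex setting of [12, 13].

Our main result (Theorems 6 and 7) is that the answer is affirmative under regularity and an integrable Lipschitz constant alone, for an i.i.d. sample and a compact convex feasible set. Regularity may be replaced by semismoothness. The method is to minimize the sample average, with a random linear term, over random boxes, and then select among the solutions. In the regular case this also locates the points $y$ in (1), up to the normal cone of the feasible set (Theorem 8). Random linear terms and regularization alone do not suffice (Proposition 11).

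Our second result (Theorem 9) is that for general Lipschitz functions the answer is negative. This happens in dimension one, with $f(x)=|x-\theta|$ and Lipschitz constants arbitrarily close to 1. Whereas the examples of [14] concern the sample average, this one applies to every estimator. It also shows that the point $y$ cannot be located in the version of (1) for general upper semicontinuous multifunctions. A smoothed variant shows that our positive results admit no distribution-free rate. These results concern statistical possibility, and we make no claim of computational efficiency.

The plan of generating random candidates and validating them on further data comes from [2]. There, good candidates are obtained from the Minty parametrization of a monotone graph and a decomposition of that graph by dimension. No such parametrization is available here. Its place is taken by Theorem 4, which says that nearly stationary points occur as sharp minimizers, after a linear tilt, on a set of coordinate slices of positive measure.

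## 2 Radially regular functions

The space $\mathbf R^d$ carries the Euclidean norm, and $B$ is its closed unit ball. Let $h$ be Lipschitz on an open set $O\subset\mathbf R^d$. We write

$$h'(x;w)=\lim_{t\downarrow0}\frac{h(x+tw)-h(x)}t,\qquad h^\circ(x;w)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tw)-h(y)}t .$$

The following facts can be found in [6, Chapter 2]. The function $h^\circ(x;\cdot)$ is the support function of the Clarke generalized gradient $\partial h(x)$ and has the Lipschitz constant of $h$. Moreover, $h^\circ$ is upper semicontinuous in $(x,w)$, it is subadditive in $h$, and $(-h)^\circ(x;w)=h^\circ(x;-w)$.

If $h'(x;w)$ exists for all $x$ and $w$, we call $h$ *directionally differentiable*. Then $h'(x;\cdot)$ has the Lipschitz constant of $h$, and compactness of the sphere gives

$$h(x+w)=h(x)+h'(x;w)+o(|w|).\tag{2}$$

Such a function is *regular* if $h'=h^\circ$. It is *semismooth* [9] if $\langle p_k,w\rangle\to h'(x;w)$ whenever $t_k\downarrow0$, $w_k\to w$ and $p_k\in\partial h(x+t_kw_k)$. Convex functions, $C^1$ functions and compositions of semismooth functions are semismooth [9]. So are Lipschitz functions definable in an o-minimal structure [4].

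We treat both classes at once. Call a directionally differentiable Lipschitz function $h$ *radially regular* if, for each $x\in O$,

$$h^\circ(y;y-x)\le h'(x;y-x)+o(|y-x|)\quad\text{as }y\to x.\tag{3}$$

By compactness, (3) amounts to

$$\limsup_k h^\circ(x+t_kw_k;w_k)\le h'(x;w)\quad\text{whenever }t_k\downarrow0,\ w_k\to w,\ |w_k|=1.\tag{4}$$

One-sided versions of semismoothness go back to Mifflin [10].

**Lemma 1.** *Regular functions are radially regular. If $h$ is semismooth, then $h$ and $-h$ are radially regular. Sums of radially regular functions are radially regular.*

*Proof.* For regular $h$, (4) follows from the upper semicontinuity of $h^\circ$. For semismooth $h$, write $h^\circ(x+t_kw_k;w_k)=\langle p_k,w_k\rangle$ with $p_k\in\partial h(x+t_kw_k)$. The $p_k$ are bounded, so this tends to $h'(x;w)$. The same applies to $-h$, which is semismooth too. The last assertion follows from the subadditivity of $h\mapsto h^\circ$. $\square$

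## 3 Preliminaries

Let $\mathcal X\subset\mathbf R^d$ be non-empty, compact and convex, with tangent cone $T(x)$ and normal cone $N(x)$ at $x$. Let $O\supset\mathcal X$ be open. For a directionally differentiable Lipschitz function $h$ on $O$, define the *residual*

$$\rho_h(x,v)=\max\{\langle v,w\rangle-h'(x;w)\mid w\in T(x)\cap B\},\qquad x\in\mathcal X,\ v\in\mathbf R^d.$$

It is non-negative and 1-Lipschitz in $v$. It is Borel in $x$, since it suffices to use $w=0$ and the unit vectors pointing from $x$ to a countable dense subset of $\mathcal X$.

The number $\rho_h(x,0)$ is the steepest rate of feasible descent at $x$. Since $h'\le h^\circ$, the minimax theorem gives

$$\operatorname{dist}(v,\partial h(x)+N(x))\le\rho_h(x,v),\quad\text{with equality if $h$ is regular.}\tag{5}$$

Thus a small residual implies approximate stationarity in the sense of Clarke.

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with values in a measurable space $\Xi$. Let $F:O\times\Xi\to\mathbf R$ be such that $F(x,\cdot)$ is measurable and integrable for each $x$. Set $F_\xi=F(\cdot,\xi)$, and define $f$ and $f_n$ as in the Introduction. Our assumptions are the following.

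(i) *There is an integrable function $\kappa$ such that $F_\xi$ is $\kappa(\xi)$-Lipschitz on $O$.*

(ii) *For a fixed $\sigma\in\{-1,1\}$, the function $\sigma F_\xi$ is radially regular for almost every $\xi$.*

By Lemma 1, (ii) holds if almost every $F_\xi$ is regular, semismooth, or a sum of functions of these two kinds. We discard the exceptional null set from $\Xi$.

**Lemma 2.** *Under* (i), *$f$ is Lipschitz and $f^\circ(x;w)\le EF_\xi^\circ(x;w)$. Under* (i) *and* (ii), *$f'(x;w)=EF'_\xi(x;w)$ and $\sigma f$ is radially regular. If* (i) *holds and the $F_\xi$ are regular, so are $f$ and $f_n$.*

*Proof.* All difference quotients of $F_\xi$ in direction $w$ are bounded by $\kappa(\xi)|w|$. The upper limit defining $F_\xi^\circ$ can be taken over rational $y$ and $t$, so it is measurable. Fatou's lemma gives the first inequality, and dominated convergence gives the formula for $f'$.

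Now apply the inequality to $\sigma F$ at the points $x+t_kw_k$. A second use of Fatou's lemma yields (4) for $\sigma f$. In the regular case, $f^\circ\le EF_\xi^\circ=EF'_\xi=f'$, and likewise for $f_n$. $\square$

We will use the classical law of large numbers in $C(Z)$, for $Z$ compact metric. It states that if $H(z,\xi)$ is continuous in $z$, measurable in $\xi$ and dominated by an integrable function of $\xi$, then its sample averages almost surely converge uniformly to its expectation. This is a special case of [13, Theorem 4].

A point $x\in K$ is a *sharp minimizer* of $h$ on $K$ if, for some $c>0$, we have $h(y)\ge h(x)+c|y-x|$ for all $y\in K$. The next lemma adapts an observation made by Shapiro and Homem-de-Mello [11] for convex problems.

**Lemma 3.** *Assume* (i) *and* (ii). *Let $K\subset\mathcal X$ and $\tau\in\mathbf R^d$, and let $x$ be a sharp minimizer of $f-\langle\tau,\cdot\rangle$ on $K$. Then almost surely, for all large $n$, $x$ is the only minimizer of $f_n-\langle\tau,\cdot\rangle$ on $K$.*

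*Proof.* Let $Z$ be the closure of $\{(r,w)\mid r>0,\ |w|=1,\ x+rw\in\mathcal X\}$, a compact set. Consider the quotient $(F_\xi(x+rw)-F_\xi(x))/r$, extended by $F'_\xi(x;w)$ at $r=0$. It is bounded by $\kappa(\xi)$, and it is continuous on $Z$ by (2). The law of large numbers in $C(Z)$ gives, almost surely,

$$\sup_{y\in\mathcal X\setminus\{x\}}\frac{|(f_n-f)(y)-(f_n-f)(x)|}{|y-x|}\to0 .$$

The conclusion holds as soon as this supremum is smaller than the sharpness constant. $\square$

Finally, we introduce the auxiliary problems. For $\pi=(a,b,\tau)\in\mathbf R^{3d}$, set

$$Q(\pi)=\{x\in\mathcal X\mid a_i\le x_i\le b_i,\ i=1,\dots,d\}$$

if this set is non-empty, and $Q(\pi)=\mathcal X$ otherwise. For $h\in C(\mathcal X)$, let $\operatorname{sol}(h,\pi)$ be the lexicographically smallest minimizer of $h-\langle\tau,\cdot\rangle$ on $Q(\pi)$.

When a Carathéodory function is minimized over a measurable multifunction with non-empty compact values, the minimum and the set of minimizers are measurable [1, Theorem 18.19]. Applying this $d+1$ times shows that $\operatorname{sol}$ is Borel on $C(\mathcal X)\times\mathbf R^{3d}$.

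## 4 The set of nearly stationary points

The nearly stationary points of a function may form a null set, which a random point will miss. They may also include no sharp minimizer of any linear tilt of the function, so that Lemma 3 does not apply directly. We show that the two devices succeed in combination: some coordinates can be drawn at random, and the remaining ones are then determined sharply.

For $J\subset\{1,\dots,d\}$, let $x_J\in\mathbf R^J$ be the vector of coordinates of $x$ indexed by $J$. The space $\mathbf R^\emptyset$ is a single point of measure 1.

**Theorem 4.** *Let $g$ be Lipschitz on an open set $O$, with $\sigma g$ radially regular for some $\sigma\in\{-1,1\}$. Let $x_0\in O$ satisfy $g'(x_0;\cdot)\ge0$, and let $\varepsilon>0$. Then there exist $J\subset\{1,\dots,d\}$ and a set $A\subset\mathbf R^J$ of positive Lebesgue measure with the following property. For each $u\in A$ there are $x\in O$ and $p\in\mathbf R^d$ such that*

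(a) *$x_J=u$, $|x-x_0|<\varepsilon$ and $|p|<\varepsilon$;*

(b) *$g'(x;w)\ge\langle p,w\rangle$ for all $w\in\mathbf R^d$;*

(c) *$g'(x;w)>\langle p,w\rangle$ for all $w\ne0$ with $w_J=0$.*

*Proof.* Let $L$ be a Lipschitz constant of $g$. For a set $J$ with $j$ elements and $\delta>0$, call $(x,p)\in O\times\mathbf R^d$ a *$(J,\delta)$-pair* if $|x-x_0|\le\delta$, $|p|\le\delta$, (b) holds, and there are unit vectors $e_1,\dots,e_j$ with

$$g^\circ(x;e_i)\le\delta\quad(i\le j),\qquad \big|\det\big((e_1)_J,\dots,(e_j)_J\big)\big|\ge d^{-j/2}.$$

For $J=\emptyset$ this last requirement is void. Set $\alpha_0=1/(4d+4)$.

*Claim.* There is a constant $C\ge1$, depending only on $d$ and $L$, with the following property. Let $0<\alpha\le\alpha_0$, and suppose that some $(J,\alpha^3)$-pair fails (c). Then there are a set $J'\supset J$ with one more element and a set $A'\subset\mathbf R^{J'}$ of positive measure, such that every element of $A'$ equals $x'_{J'}$ for some $(J',C\alpha)$-pair $(x',p')$.

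Let us first deduce the theorem. Put $\delta_d=\varepsilon/2$ and, going backwards, $\delta_j=\min\{\alpha_0,\delta_{j+1}/C\}^3$. Then $(x_0,0)$ is an $(\emptyset,\delta_0)$-pair. Suppose that, for some $J$ with $j$ elements, there is a $(J,\delta_j)$-pair over each point of a set of positive measure in $\mathbf R^J$. If all these pairs satisfy (c), we are done. Otherwise, the Claim reproduces the same situation with $j+1$ in place of $j$. The process stops at $j=d$ at the latest, since (c) is then void.

To prove the Claim, set $\delta=\alpha^3$. Let $(x,p)$ be the given pair, with vectors $e_1,\dots,e_j$, and write $\varphi=g'(x;\cdot)$.

*Step 1: new coordinates.* As (c) fails, there is a unit vector $w$ with $w_J=0$ and $\varphi(w)=\langle p,w\rangle$. In particular, $|\varphi(w)|\le\delta$. Choose an index $l$ with $|w_l|\ge d^{-1/2}$, necessarily outside $J$, and set

$$J'=J\cup\{l\},\qquad e_{j+1}=\sigma w,\qquad S=\{s\in\mathbf R^d\mid s_{J'}=0\}.$$

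The only non-zero entry of $(e_{j+1})_{J'}$ is $\sigma w_l$. Therefore

$$\big|\det\big((e_1)_{J'},\dots,(e_{j+1})_{J'}\big)\big|\ge d^{-(j+1)/2}.\tag{6}$$

Consider the linear map $\Lambda(t,s)=\sum_{i\le j+1}t_ie_i+s$ from $\mathbf R^{j+1}\times S$ to $\mathbf R^d$. Its matrix has unit columns and, up to sign, the determinant in (6). By Cramer's rule, $\|\Lambda^{-1}\|\le C_0$ for a constant $C_0$ depending only on $d$.

From now on, $t$ ranges over the cube $I=[0,\alpha]^{j+1}$, $s$ ranges over $S\cap\alpha B$, and

$$y=y(t,s)=w+\Lambda(t,s).$$

Then $|y-w|\le(d+1)\alpha\le1/4$.

*Step 2: estimates at a small scale.* By (b), $\varphi(y)\ge-2\delta$. By the definition of $g^\circ$,

$$\varphi(z+\lambda e)\le\varphi(z)+\lambda g^\circ(x;e)\qquad(z,e\in\mathbf R^d,\ \lambda\ge0).$$

Since $y(t,0)=(1+\sigma t_{j+1})w+\sum_{i\le j}t_ie_i$, this gives $\varphi(y(t,0))\le(1+d\alpha)\delta\le2\delta$.

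For $r>0$ put

$$\psi(t,s)=\frac{g(x+ry(t,s))-g(x)}{r}.$$

Fix $r\le\alpha$ so small that $x+2rB\subset O$ and, for all $(t,s)$,

$$|\psi(t,s)-\varphi(y)|\le\delta,\qquad g^\circ(x+ry;e_i)\le2\delta\ \ (i\le j),\qquad g^\circ(x+ry;\sigma y)\le\sigma\varphi(y)+\delta .$$

These three conditions can be met by (2), by the upper semicontinuity of $g^\circ$, and by (3) for $\sigma g$, respectively. The first one gives

$$\psi(t,s)\ge-3\delta,\qquad\psi(t,0)\le3\delta.\tag{7}$$

The third one gives $g^\circ(x+ry;e_{j+1})\le|\varphi(w)|+2L|y-w|+\delta$. Hence, with $C_1=2+2L(d+1)$,

$$g^\circ(x+ry;e_i)\le C_1\alpha\qquad(i\le j+1).\tag{8}$$

Consequently, $\psi(t,s)-C_1\alpha t_i$ is non-increasing in $t_i$ for each $i$.

*Step 3: minimizing along the slices.* Define a Lipschitz function on $I$ by

$$\mu(t)=\min_{s\in S\cap\alpha B}\big(\psi(t,s)+|s|^2\big).$$

By (7), $|\mu|\le3\delta$, and every minimizer $s$ satisfies $|s|^2\le6\delta<\alpha^2$. The function $\mu(t)-C_1\alpha t_i$ is non-increasing in $t_i$. So, almost everywhere, $\partial_i\mu\le C_1\alpha$ and therefore

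$$|\partial_i\mu|\le2C_1\alpha-\partial_i\mu .$$

Integrating in $t_i$, we see that the average of $\partial_i\mu$ over $I$ is at least $-6\delta/\alpha\ge-\alpha$. Thus the average of $|\nabla\mu|$ is at most $C_2\alpha$, where $C_2=d(2C_1+1)$. By Rademacher's theorem, there is a set $I'$ of positive measure in the interior of $I$ on which $\mu$ is differentiable and $|\nabla\mu|\le C_2\alpha$.

*Step 4: the new pairs.* Take $t\in I'$ and a corresponding minimizer $s$, and set $x'=x+ry(t,s)$. The point $(t,s)$ is interior to $I\times(S\cap\alpha B)$ in $\mathbf R^{j+1}\times S$. For all nearby $(\tilde t,\tilde s)$,

$$\psi(\tilde t,\tilde s)-\psi(t,s)\ge\mu(\tilde t)-\mu(t)-|\tilde s|^2+|s|^2 .$$

Taking directional derivatives, we obtain $g'(x';\cdot)\ge\langle p',\cdot\rangle$, where

$$p'=(\Lambda^{-1})^{\mathsf T}(\nabla\mu(t),-2s),\qquad|p'|\le C_0(C_2+2)\alpha .$$

Also, $|x'-x_0|\le\delta+2r\le3\alpha$. In view of (6) and (8), $(x',p')$ is a $(J',C\alpha)$-pair with $C=\max\{3,C_1,C_0(C_2+2)\}$.

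Finally, $x'_{J'}$ does not depend on $s$, and by (6) it is an invertible affine function of $t$. The image $A'$ of $I'$ under that function has positive measure. The Claim is proven. $\square$

*Remark 1.* If $g$ is differentiable, (b) and (c) force $J=\{1,\dots,d\}$, and the conclusion says that $\{|\nabla g|<\varepsilon\}$ has positive measure near $x_0$. Theorem 4 is thus a non-smooth relative of the Denjoy–Clarkson property of derivatives. That property fails for general differentiable functions of two variables [5], even Lipschitz ones [7]. Hence (3) cannot be omitted from Theorem 4.

We now translate the theorem into a statement about boxes.

**Lemma 5.** *Assume* (i) *and* (ii). *Let $\rho_f(x_0,v_0)=0$ and $0<\varepsilon<1$, and put*

$$W=\{x\in\mathcal X\mid|x-x_0|<\varepsilon,\ \rho_f(x,v_0)<\varepsilon\}.$$

*Let $\Pi$ be the set of all $\pi=(a,b,\tau)$ such that $\operatorname{sol}(f,\pi)$ belongs to $W$ and is a sharp minimizer of $f-\langle\tau,\cdot\rangle$ on $Q(\pi)$. Then $\Pi$ is a Borel set of positive Lebesgue measure.*

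*Proof.* For each rational $c>0$, the minimum over $y\in Q(\pi)$ of $f(y)-\langle\tau,y\rangle-c|y-\operatorname{sol}(f,\pi)|$ is Borel in $\pi$. Since $W$ is Borel, so is $\Pi$.

Set $M=E\kappa+|v_0|+1$ and

$$g=f-\langle v_0,\cdot\rangle+M\operatorname{dist}(\cdot,\mathcal X).$$

Convex functions are semismooth, so $\sigma g$ is radially regular by Lemmas 1 and 2. For $x\in\mathcal X$,

$$g'(x;w)=f'(x;w)-\langle v_0,w\rangle+M\operatorname{dist}(w,T(x)).\tag{9}$$

The function $f'(x_0;\cdot)-\langle v_0,\cdot\rangle$ is $(M-1)$-Lipschitz and is non-negative on $T(x_0)$. Hence $g'(x_0;\cdot)\ge0$. Take $J$ and $A$ from Theorem 4, and fix $u\in A$ with its pair $(x,p)$.

Outside $\mathcal X$, the derivative of $g$ in the unit direction towards the nearest point of $\mathcal X$ is at most $-1$. Since $|p|<1$, property (b) forces $x\in\mathcal X$. Then (9) gives $\rho_f(x,v_0)\le|p|$, and so $x\in W$.

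By (c), (2) and compactness of the sphere, there are $c\in(0,1]$ and $\ell>0$ such that the cube $x+[-\ell,\ell]^d$ lies in $O$ and

$$g(y)-g(x)\ge\langle p,y-x\rangle+2c|y-x|$$

for all $y$ in that cube with $y_J=u$. Let $L$ be a Lipschitz constant of $g$. Consider any $\pi=(a,b,v_0+z)$ such that

$$a_J=u,\qquad x_i-\ell<a_i<x_i\ \ (i\notin J),\qquad x_i<b_i<x_i+\ell\ \ (i\le d),$$

$$z_i<-L-1\ \ (i\in J),\qquad|(z-p)_{J^c}|<c .$$

Let $y$ lie in the box $\prod_i[a_i,b_i]$, and let $\bar y$ be $y$ with its $J$-coordinates replaced by $u$. The vector $y-\bar y$ is supported on $J$ and has non-negative entries. Therefore

$$g(y)-g(\bar y)-\langle z,y-\bar y\rangle\ge|y-\bar y|,\qquad g(\bar y)-g(x)-\langle z,\bar y-x\rangle\ge c|\bar y-x| .$$

Adding these inequalities shows that $x$ is a sharp minimizer of $g-\langle z,\cdot\rangle$ on the box. On $\mathcal X$ that function equals $f-\langle v_0+z,\cdot\rangle$. Hence $\operatorname{sol}(f,\pi)=x$ and $\pi\in\Pi$.

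Thus, for every $u\in A$, the section of $\Pi$ at $a_J=u$ contains a non-empty open set. Fubini's theorem completes the proof. $\square$

## 5 Laws of large numbers

Let $\pi_1,\pi_2,\dots$ be independent standard Gaussian vectors in $\mathbf R^{3d}$, independent of the sample. Define

$$X_k=\operatorname{sol}(f_k,\pi_k),\qquad D_n=\{X_k\mid1\le k\le\sqrt n\}.$$

This construction uses no knowledge of the law of $\xi$. Set

$$\Delta_n(x)=\max_{w\in B}|f_n'(x;w)-f'(x;w)| .$$

In the regular case, $\Delta_n(x)$ is the Hausdorff distance $d_H(\partial f_n(x),\partial f(x))$. In every case,

$$|\rho_{f_n}(x,v)-\rho_f(x,v)|\le\Delta_n(x).\tag{10}$$

Let $\Gamma$ be the closure of $\{(x,v)\mid\rho_f(x,v)=0\}$. This is the graph of the limiting subdifferential of $f$ constrained to $\mathcal X$. In the regular case it is the graph of $\partial f+N$.

**Theorem 6.** *Under* (i) *and* (ii), *the following hold almost surely:*

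(a) $\displaystyle\max_{y\in D_n}\Delta_n(y)\to0$;

(b) $\displaystyle\min_{y\in D_n}\big(|y-x|+\rho_f(y,v)\big)\to0$, *uniformly for $(x,v)$ in bounded subsets of $\Gamma$.*

*Proof.* (a) Fix $R,\varepsilon>0$ and a finite $(\varepsilon/R)$-net of $B$. The function

$$H(x,w,\xi)=F_\xi'(x;w)\,1_{\{\kappa(\xi)\le R\}}$$

is jointly measurable, bounded by $R$ for $w\in B$, and $R$-Lipschitz in $w$. Let $\bar H(x,w)$ be its expectation, and let $m=\lfloor\sqrt n\rfloor$.

For $k\le m$, the point $X_k$ is independent of $\xi_{m+1},\dots,\xi_n$. Conditioning on it and using Hoeffding's inequality, we get

$$P\Big(\Big|\sum_{i=m+1}^n\big(H(X_k,w,\xi_i)-\bar H(X_k,w)\big)\Big|>\varepsilon n\Big)\le2e^{-\varepsilon^2n/(2R^2)} .$$

By the Borel–Cantelli lemma, almost surely for all large $n$, none of these events occurs with $k\le m$ and $w$ in the net.

The first $m$ observations contribute at most $2Rm/n$ to the centred average. Passing from the net to $B$ costs at most $2\varepsilon$. The truncation error is controlled, uniformly in $x$, by the strong law for $\kappa1_{\{\kappa>R\}}$. Therefore, almost surely,

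$$\limsup_n\max_{y\in D_n}\Delta_n(y)\le3\varepsilon+2E\kappa1_{\{\kappa>R\}} .$$

Now let $\varepsilon\to0$ and $R\to\infty$ along sequences.

(b) Fix $x_0,v_0,\varepsilon$, with the sets $W$ and $\Pi$, as in Lemma 5. For $\pi\in\Pi$, let $n_0(\pi)$ be the least $n$ such that $\operatorname{sol}(f_k,\pi)=\operatorname{sol}(f,\pi)$ for all $k\ge n$, or $\infty$ if there is none. This index is jointly measurable in $\pi$ and the sample. By Lemma 3, it is almost surely finite for each $\pi\in\Pi$.

Let $\gamma$ be the standard Gaussian measure. By Fubini's theorem, for almost every sample,

$$\gamma\{\pi\in\Pi\mid n_0(\pi)\le k\}\to\gamma(\Pi)>0\quad\text{as }k\to\infty .$$

Given the whole sample, the events $\{\pi_k\in\Pi,\ n_0(\pi_k)\le k\}$ are thus independent, and their probabilities have infinite sum. Almost surely one of them occurs, and then $X_k\in W$.

Apply this to all $(x_0,v_0)$ in a countable dense subset of $\{\rho_f=0\}$ and to all rational $\varepsilon\in(0,1)$. The sets $D_n$ increase, so almost surely the minimum in (b) tends to 0 on a dense subset of $\Gamma$. That minimum is 1-Lipschitz in $x$ and in $v$. The convergence is therefore uniform on bounded subsets of $\Gamma$. $\square$

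Part (a) would hold for deterministic sets of the same size. The content of the theorem is that (b) holds simultaneously, although the set where $\rho_f(\cdot,v)$ is small may be an unknown null set. The two parts together answer the question in the Introduction.

**Theorem 7.** *Assume* (i) *and* (ii). *Let $\hat x_n$ minimize $f_n(y)+\rho_{f_n}(y,0)$ over $y\in D_n$, with ties broken by the smallest index. Then, almost surely,*

$$f(\hat x_n)\to\min_{\mathcal X}f\qquad\text{and}\qquad\rho_f(\hat x_n,0)\to0 .$$

*In particular, $\operatorname{dist}(0,\partial f(\hat x_n)+N(\hat x_n))\to0$ almost surely.*

*Proof.* A minimizer $x^*$ of $f$ on $\mathcal X$ satisfies $\rho_f(x^*,0)=0$. By Theorem 6(b), the minimum of $f+\rho_f(\cdot,0)$ over $D_n$ tends to $f(x^*)$.

By the law of large numbers in $C(\mathcal X)$, (10) and Theorem 6(a), the difference between this criterion and its sample version tends to 0 uniformly on $D_n$. Hence

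$$\big(f(\hat x_n)-f(x^*)\big)+\rho_f(\hat x_n,0)\to0 .$$

Both terms are non-negative, so both tend to 0. The last assertion follows from (5). $\square$

In the regular case, all stationary points of the sample problem can be corrected at once. Let $Y_n(x,v)$ minimize

$$|y-x|+\operatorname{dist}(v,\partial f_n(y)+N(y))$$

over $y\in D_n$, with ties broken as before.

**Theorem 8.** *Assume* (i), *and let $F_\xi$ be regular for almost every $\xi$. Then almost surely, for every $R>0$,*

$$\sup\Big(|Y_n(x,v)-x|+\operatorname{dist}\big(v,\partial f(Y_n(x,v))+N(Y_n(x,v))\big)\Big)\to0,$$

*where the supremum is over $x\in\mathcal X$ and $v\in\partial f_n(x)+N(x)$ with $|v|\le R$.*

*Proof.* We work on the event where Theorem 6 holds and (1) holds for all rational $r>0$. By (5), (10) and Theorem 6(a), it suffices to show that the minimum in Theorem 6(b) tends to 0 uniformly over these pairs $(x,v)$.

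Otherwise, it stays bounded away from 0 along a subsequence of pairs $(x_n,v_n)$, where $v_n=p_n+\nu_n$ with $p_n\in\partial f_n(x_n)$ and $\nu_n\in N(x_n)$. The $p_n$ are bounded by (1), so we may assume that $(x_n,p_n,\nu_n)\to(x,p,\nu)$.

The graphs of $\partial f$ and $N$ over $\mathcal X$ are closed. Hence $\nu\in N(x)$ and, by (1), $p\in\partial f(x)$. Thus $(x_n,v_n)$ converges to a point of $\Gamma$. The minimum is 1-Lipschitz in each variable, so this contradicts Theorem 6(b). $\square$

Taking $v=0$, every stationary point of the sample problem is moved by a vanishing amount to a point that is nearly stationary for $f$. The hypotheses on $F$ are the first two of [13, Theorem 5], imposed on a neighbourhood of $\mathcal X$. Under its third hypothesis, separability, no correction is needed.

*Remark 2.* We use full independence of the sample, whereas pairwise independence suffices in [13]. Also, the conditions of [15] allow some functions outside (ii), and they give a stronger conclusion when they hold.

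## 6 Negative results

By an *estimator* we mean a measurable function $T_n$ of $\xi_1,\dots,\xi_n$ and of an independent auxiliary random element with a fixed law. It has full access to the sampled functions. The next theorem shows that no estimator can achieve the conclusion of Theorem 7 under (i) alone.

**Theorem 9.** *Let $0<\eta<1$. There are a compact metric space $\Xi$, a Borel function $F:\mathbf R\times\Xi\to\mathbf R$ and laws $P_\theta$ on $\Xi$, $\theta\in[0,1)$, such that:*

(a) *every $F_\xi$ is $(1+\eta)$-Lipschitz, and $f_\theta(x):=E_\theta F(x,\xi)=|x-\theta|$ for all $x$;*

(b) *the Aumann expectation $E_\theta\,\partial F_\xi(x)$ contains $0$ if $x=\theta$, and is at distance at least $1-\eta$ from $0$ otherwise;*

(c) *for every sequence of estimators $T_n$ and Lebesgue-almost every $\theta$, almost surely under i.i.d. sampling from $P_\theta$, we have $T_n\ne\theta$ for all $n$. Hence $\operatorname{dist}(0,\partial f_\theta(T_n))=1$ for all $n$.*

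*Proof.* Set $q=\eta/8$ and $\Xi=\{0,1,*\}^{\mathbf N}$. For $x\in[0,1)$, let $x^k=\lfloor2^kx\rfloor\bmod2$ be its $k$-th binary digit. Under $P_\theta$, the coordinates $\xi^k$ are independent. Each equals $\theta^k$ with probability $1-q$ and is *erased*, that is, equal to $*$, with probability $q$.

For $x\in[0,1)$, put $U_k=(x^k-\xi^k)/(1-q)$ if $\xi^k\neq*$, and $U_k=0$ otherwise. Define

$$G(x,\xi)=\sum_{k\ge1}U_k\prod_{i<k}(1-|U_i|).\tag{11}$$

The product is the unbiased correction for erasures familiar from population recovery; see [8]. Put $G=-1$ for $x<0$ and $G=1$ for $x\ge1$. Finally, set

$$F(x,\xi)=\frac1{1-q}\sum_{k:\ \xi^k=1}2^{-k}+\int_0^xG(t,\xi)\,dt .$$

(a) Let $\lambda=q/(1-q)$. Each non-zero $U_i$ contributes a factor $-\lambda$ to the later terms of (11). So the $m$-th non-zero term has absolute value $\lambda^{m-1}/(1-q)$. The series converges absolutely, and the sum of the absolute values is at most

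$$\frac1{(1-q)(1-\lambda)}=\frac1{1-2q}\le1+\eta .$$

By independence and dominated convergence, for $x\in[0,1)$,

$$E_\theta G(x,\xi)=\sum_{k\ge1}(x^k-\theta^k)\prod_{i<k}(1-|x^i-\theta^i|)=\operatorname{sign}(x-\theta).$$

The expectation of $G$ is also $\operatorname{sign}(x-\theta)$ outside $[0,1)$. The first term of $F$ has expectation $\theta$, so (a) follows from Fubini's theorem.

(b) By Lemma 2, $E_\theta\,\partial F_\xi(\theta)\supset\partial f_\theta(\theta)\ni0$.

Let $x>\theta$, and choose $k$ with $2^{-k}<x-\theta$. A neighbourhood of $x$ is covered by at most two half-open dyadic intervals of length $2^{-k}$, lying to the right of $\theta$. If such an interval is contained in $[1,\infty)$, then $G=1$ on it. Otherwise, all its points first differ from $\theta$ at the same digit. When that digit is not erased, we have on the whole interval

$$G\ge\frac1{1-q}\Big(1-\frac\lambda{1-\lambda}\Big)\ge1-2q .$$

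So $\partial F_\xi(x)\subset[1-2q,\infty)$ with probability at least $1-2q$, while $\partial F_\xi(x)\subset[-2,2]$ always. The left endpoint of $E_\theta\,\partial F_\xi(x)$ is therefore at least $(1-2q)^2-4q\ge1-\eta$. The case $x<\theta$ is symmetric.

(c) Draw $\theta$ uniformly from $[0,1)$, and then draw the sample from $P_\theta$. Fix $n$ and $K$. Let $\nu$ be the number of indices $k\le K$ that are erased in all $n$ observations. It is binomial with parameters $K$ and $q^n$.

Given the observations and the auxiliary element, these $\nu$ digits of $\theta$ are still independent and fair. Hence each half-open dyadic interval of length $2^{-K}$ contains $\theta$ with conditional probability at most $2^{-\nu}$. The interval $[T_n-2^{-K},T_n+2^{-K}]$ meets at most three of them, so

$$\int_0^1P_\theta\big(|T_n-\theta|\le2^{-K}\big)\,d\theta\le3E2^{-\nu}=3\,(1-q^n/2)^K.\tag{12}$$

Letting $K\to\infty$ gives $P_\theta(T_n=\theta)=0$ for almost every $\theta$. A countable union over $n$ finishes the proof. $\square$

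By (b), the same impossibility holds for the equation $0\in EX(x,\xi)$, where $X(\cdot,\xi)=\partial F_\xi$ is a bounded upper semicontinuous multifunction with convex values. For general multifunctions of this kind, a small residual at the reported point cannot be guaranteed by any method.

**Corollary 10.** *Let $\mathcal X=[-1,2]$, $n\in\mathbf N$ and $\beta>0$. There is a family of models with $2$-Lipschitz $C^\infty$ sample functions and convex expectations with the following property. For every $\mathcal X$-valued estimator $T_n$, some model of the family satisfies $P(\rho_f(T_n,0)=1)\ge1-\beta$.*

*Proof.* Choose $K\ge1$ so that the right-hand side of (12) is smaller than $\beta$. Convolve each $F_\xi$ of Theorem 9 with a smooth probability density supported in $[-2^{-K},2^{-K}]$. The new expectation is convex, and its derivative is $\operatorname{sign}(x-\theta)$ whenever $|x-\theta|>2^{-K}$. The residual at such points of $\mathcal X$ equals 1. Now apply (12). $\square$

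So Theorem 7 has no distribution-free rate, in contrast with the case of convex sample functions [3].

Our last example shows that small linear or quadratic perturbations of the sample problem cannot replace the boxes. Like the planar example in [14], it uses a kink along a random curve. Here the curve is chosen so that every local minimizer is affected, whatever the perturbation.

**Proposition 11.** *Let $\mathcal X=[-1,1]^2$. There is a random function, regular and uniformly Lipschitz on $(-2,2)^2$, with the following property. For every $n$, every sample and every $h\in C^2(\mathbf R^2)$ with $|\nabla h|<1$ on $\mathcal X$, each local minimizer $x$ of $f_n+h$ on $\mathcal X$ satisfies $\rho_f(x,0)\ge1/2$.*

*Proof.* Let $\xi=(\xi^k)_{k\ge1}$ have independent coordinates, with $\xi^k$ uniform on $\{1,\dots,k2^{k+2}\}$. For each $k$-element subset $I$ of this set, choose a smooth 1-periodic function $\beta_I:\mathbf R\to[0,1]$ that attains the value 1. For fixed $k$, take these functions to have pairwise disjoint supports. Choose $c_k>0$ with $c_k\max\{1,\|\beta_I'\|_\infty\}\le2^{-k-2}$ for all such $I$. Define

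$$\phi_\xi(s)=\sum_{k\ge1}c_kr_k\sum_{|I|=k,\ I\ni\xi^k}\beta_I(s/r_k).$$

Let $K_k$ bound the second derivative of the sum of the first $k-1$ terms, uniformly in $\xi$. The numbers $r_k\in(0,1]$ are chosen recursively, tending to 0 so fast that

$$(K_k+1)r_k^2+\sum_{j>k}c_jr_j=o(c_kr_k).\tag{13}$$

Then $\phi_\xi$ is $C^1$, with $0\le\phi_\xi\le1/4$ and $|\phi_\xi'|\le1/4$. By the disjointness of the supports, $P(\phi_\xi(s)>0)\le\sum_k2^{-k-2}=1/4$ for each $s$. Set

$$F((s,t),\xi)=s^2+|t-\phi_\xi(s)|-2\phi_\xi(s).$$

Being the maximum of two $C^1$ functions, $F_\xi$ is regular.

Let $(s,t)$ be a local minimizer of $f_n+h$ on $\mathcal X$. On each side of the square, $f_n$ decreases at rate at least 1 in the inward normal direction. So $(s,t)$ is interior. We claim that $t>0$.

If $t<\phi_{\xi_i}(s)$ for all $i$, then $f_n$ decreases at rate 1 in the direction $(0,1)$, which is impossible. It remains to exclude the case where $t=0$ and $\phi_{\xi_i}(s)=0$ for some $i$. In that case, $s$ is a local minimizer of

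$$\psi(u)=u^2+h(u,0)-n^{-1}\sum_{i=1}^n\phi_{\xi_i}(u).$$

For $k\ge n$, some $k$-element set $I$ contains $\xi_1^k,\dots,\xi_n^k$. So on each side of $s$, within distance $r_k$, there is a point $s'$ where the $k$-th term of every $\phi_{\xi_i}$ equals $c_kr_k$. At $s$, the average of these terms is at most $(1-1/n)c_kr_k$.

Let $\psi_k$ be $\psi$ with only the first $k-1$ terms of each $\phi_{\xi_i}$ retained. Choose the side on which $\psi_k'(s)(s'-s)\le0$. Taylor's formula gives

$$\psi(s')-\psi(s)\le O\big((K_k+1)r_k^2\big)-c_kr_k/n+\sum_{j>k}c_jr_j .$$

By (13), this is negative for large $k$, contradicting local minimality. Hence $t>0$, and then

$$f'\big((s,t);(0,-1)\big)\le-P(\phi_\xi(s)=0)+P(\phi_\xi(s)>0)\le-1/2 .\qquad\square$$

*Remark 3.* We do not know whether some estimator achieves the conclusion of Theorem 7 when (ii) is weakened to directional differentiability. By Remark 1, the proof given here does not extend to that class.

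## References

[1] C. D. Aliprantis, K. C. Border (2006). *Infinite dimensional analysis*. Third edition. Springer, Berlin.

[2] F. Areces, J. Duchi, M. Sommers (2026). Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.

[3] F. Areces, J. C. Duchi, M. Sommers (2026). Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798.

[4] J. Bolte, A. Daniilidis, A. Lewis (2009). Tame functions are semismooth. *Math. Program.* **117**, 5–19.

[5] Z. Buczolich (2005). Solution to the gradient problem of C. E. Weil. *Rev. Mat. Iberoamericana* **21**, 889–910.

[6] F. H. Clarke (1983). *Optimization and nonsmooth analysis*. Wiley, New York.

[7] R. Deville, É. Matheron (2007). Infinite games, Banach space geometry and the eikonal equation. *Proc. London Math. Soc.* **95**, 49–68.

[8] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff (2012). Restriction access. *Proceedings of the 3rd Innovations in Theoretical Computer Science Conference*, 19–33.

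[9] R. Mifflin (1977). Semismooth and semiconvex functions in constrained optimization. *SIAM J. Control Optim.* **15**, 959–972.

[10] R. Mifflin (1977). An algorithm for constrained optimization with semismooth functions. *Math. Oper. Res.* **2**, 191–207.

[11] A. Shapiro, T. Homem-de-Mello (2000). On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.* **11**, 70–86.

[12] A. Shapiro, H. Xu (2007). Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *J. Math. Anal. Appl.* **325**, 1390–1399.

[13] P. Terán (2008). On a uniform law of large numbers for random sets and subdifferentials of random functions. *Statist. Probab. Lett.* **78**, 42–49.

[14] L. Tian, J. O. Royset (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

[15] L. Tian, J. O. Royset (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.
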